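# The One-Pass Complexity of Arbitrary-Height Range Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract** – We consider the problem of cutting an ordered dataset, after one pass, into $k$ consecutive ranges that hold prescribed fractions of the items, each within relative error $\epsilon$. The known methods, record sampling and quantile summaries, have a worst-case cost inversely proportional to the smallest fraction. We remove this dependence by sampling nested ranges of values, and we prove that the resulting method is optimal. For fixed $k$ and for every vector of fractions, we determine the memory that is necessary and sufficient, up to polylogarithmic factors. It is given by an explicit linear program.

In the worst case the memory is of order $\epsilon^{-2}$ for three bins, $\epsilon^{-5/2}$ for five bins and $\epsilon^{-11/4}$ for seven bins. We find the exponent for every $k$, and it equals $\frac12\log_2 k+O(1)$. Hence no one-pass algorithm has memory polynomial in $k$, $1/\epsilon$ and the word size. We also determine the deterministic complexity, which can be exponentially larger.

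## 1. INTRODUCTION

Parallel sorting, joins and map-reduce jobs begin by choosing separators that divide the keys into consecutive ranges, one for each task. When machines differ in capacity, or when some ranges need special processing, the ranges should hold unequal fractions $p_1,\ldots,p_k$ of the data. These fractions are called the heights of the bins. The running time of a task is governed by its own load, so each height should be met within a small *relative* error $\epsilon$.

Vasudevan and Vojnović [18] studied this arbitrary-height problem. They showed that $O(\pi^{-1}\epsilon^{-2}\log(kn/\delta))$ random records out of $n$ suffice for error probability $\delta$, where $\pi=\min_i p_i$, and they identified $\pi$ as the parameter that governs the cost. If the data can be scanned once, a quantile summary reduces the storage to about $\pi^{-1}\epsilon^{-1}$. With only three bins, the middle one small, both costs can be linear in $n$.

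In this paper we ask the following question:

> **(Q)** For given heights and error tolerance, how much must be retained from one pass over the data, by any method, in order to partition it?

**An example.** Let a bin of height $\pi\ll\epsilon$ lie between two bins of height about $1/2$. A quantile summary locates both ends of the small bin within $\epsilon\pi n$ ranks, which is more than the problem requires. The small bin must have the right size, but it may slide by about $\epsilon n$ ranks. It is therefore enough to watch about $1/\epsilon$ short ranges spread through the data and to count accurately inside each. These ranges must be chosen before the data is seen, and we do this by hashing.

Now place two small bins around a medium one, and these three between two large ones. We again need $1/\epsilon$ candidate locations for the group. At each location we need two watched ranges at a prescribed distance from each other. By a birthday argument, $\epsilon^{-1/2}$ short ranges per location suffice. Counting within each of them costs $1/\epsilon$, for a total of $\epsilon^{-5/2}$. We show that accounting of this kind gives the true complexity for every vector of heights.

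**Summary of our Results.** The items are integers between $1$ and $U$.

• We define a quantity $\Lambda(P,\epsilon)$ by a linear program on the Cartesian tree of the heights $P$. For fixed $k$, we give a one-pass algorithm that uses $\Lambda\cdot\mathrm{polylog}\,U$ bits and never returns a wrong partition. We prove that every one-pass algorithm needs $\Omega(\Lambda)$ bits (Theorem 3.1).

• We show that the deterministic complexity is the value of the same program with no sampling allowed (Theorem 3.2). Already for three bins, the gap can be $\Omega(n)$ against $\mathrm{polylog}\,n$.

• We solve the program in closed form for well separated heights (Theorem 4.1), and we find its exact worst case for every $k$ (Corollary 4.1). The worst case does not depend on $\pi$, but its exponent of $1/\epsilon$ grows as $\frac12\log_2k$.

**Outline of the Paper.** Section 2 reviews earlier work. Section 3 gives the characterization and the algorithm. Section 4 evaluates the characterization, and Section 5 concludes. The memory lower bounds are proved in the Appendix.

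## 2. RELATED WORK

The error criterion is due to Chaudhuri, Motwani and Narasayya [2], who analysed sampling for equal heights. It was carried over to arbitrary heights in [18]. Vojnović, Xu and Zhou [19] considered sampling from distributed inputs, and Yang, Harsh and Solomonik [21] studied balanced partitioning with several rounds of sampling. All of these methods sample records.

Exact selection in one pass needs linear memory [16]. Ranks can be estimated within $\eta n$ using $O(1/\eta)$ words, with randomization [14] or without it [11], improving on [9]. Summaries with relative rank error $\eta$ have size $1/\eta$ up to logarithmic factors [5, 4, 10, 6]. They handle small bins at either end of the order, but they do not help with a small bin in the middle. To our knowledge, reading the separators off one of these summaries was the best known one-pass method for arbitrary heights. Theorem 3.2 shows that, for fixed $k$, it is essentially optimal among deterministic methods.

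Our main theorem has the same form as a result of Kallaugher, Kapralov and Price [13] on subgraph counting. There, sampling rates given by a linear program are shown to be optimal among linear sketches. Their problem and their Fourier-analytic proof are different from ours, and our lower bound applies to all insertion-only algorithms.

We use several known tools. Cartesian trees are due to Vuillemin [20]. Our second moment calculation follows the pattern of the threshold theorem for small subgraphs [1], and our constraints resemble the expectation thresholds of Kahn and Kalai [12]. In the lower bound we fix a few coordinates of a high-entropy source so that the others are almost uniform. This device comes from Unruh [17], Göös et al. [8] and Coretti et al. [3]. The recursion in Section 4 is a fractional analogue of the Horton–Strahler number, or register function [7].

## 3. RANGE PARTITIONING IN ONE PASS

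Let $X$ be a set of $n$ distinct items from $[U]=\{1,\ldots,U\}$. The rank of $s$ is the number of items not exceeding $s$. We are given $0<\epsilon\le 1/4$ and a distribution $P=(p_1,\ldots,p_k)$, $k\ge2$, such that the sizes $w_i=p_in$ are positive integers. Logarithms are to base 2.

**DEFINITION 3.1.** *Integer separators $0=s_0\le s_1\le\cdots\le s_k=U$ are an $\epsilon$-approximate partition if*
$$\big|\,|X\cap(s_{i-1},s_i]|-w_i\,\big|\le\epsilon w_i\quad\text{for } i=1,\ldots,k.$$

A one-pass algorithm knows $P,\epsilon,n,U$. It reads $X$ in an arbitrary order that does not depend on its random bits, and then outputs separators. We measure only its memory.

**The forest of hidden bins.** Break ties between heights by any fixed total order, and let $r$ be the highest bin. A bin is *exposed* if it is higher than all bins to its left or higher than all bins to its right. The other bins are *hidden*.

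A *valley* is a maximal run of hidden bins. It lies between two exposed bins, both higher than every bin in it. The lower of the two is the *rim* of the valley. The rim is on the side away from $r$, and it is higher than every bin beyond it.

Arrange each valley as a Cartesian tree. The root is its highest bin, and the subtrees are built recursively from the bins to the left and to the right of the root. For a hidden bin $v$, let $\mathrm{par}(v)$ be its parent, or the rim if $v$ is a root, and put
$$g_v=p_{\mathrm{par}(v)}/p_v\ge1 .$$
Let $\mathrm{path}(v)$ consist of $v$ and its ancestors within the valley. For exposed $v$, let $\mathrm{path}(v)=\emptyset$. Write $\Delta=1+\max_v|\mathrm{path}(v)|$, so that $\Delta\le k$.

A set $A$ of hidden bins is *closed* if it contains $\mathrm{path}(v)$ for every $v\in A$. A *leaf* of $A$ is a member with no child in $A$, and a *fork* is a member with two. Let $\ell(A)$ be the number of leaves. For positive numbers $y_u$ with path products $z_v=\prod_{u\in\mathrm{path}(v)}y_u$, writing $y_u=z_u/z_{\mathrm{par}(u)}$ gives
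$$\prod_{u\in A}y_u=\prod_{v\text{ leaf of }A}z_v\Big/\prod_{v\text{ fork of }A}z_v. \tag{1}$$

Suppose that $A\neq\emptyset$ lies in one valley, and list its leaves $v_1,\ldots,v_m$ starting from the side of the rim. Let $u_1$ be the rim. For $j\ge2$, let $u_j$ be the highest bin between $v_{j-1}$ and $v_j$, which is their lowest common ancestor. We call $u_j$ the *spacer* of $v_j$. The forks of $A$ are exactly $u_2,\ldots,u_m$, so (1) gives
$$\prod_{u\in A}g_u=\prod_{j=1}^m\frac{w_{u_j}}{w_{v_j}}. \tag{2}$$

**DEFINITION 3.2.** *For closed $A$, let*
$$N(A)=\max_{B\subseteq A,\ B\text{ closed}}\ \epsilon^{\ell(B)}\prod_{u\in B}g_u ,$$
*where $B=\emptyset$ contributes $1$. Rates $\rho_v\in(0,1]$, one for each hidden bin, are feasible if*
$$N(A)\prod_{u\in A}\rho_u\ge1\quad\text{for every closed }A. \tag{3}$$
*Define*
$$\Lambda=\Lambda(P,\epsilon)=\frac1\epsilon\ \min_{\rho\text{ feasible}}\ \max_{1\le v\le k}\ \prod_{u\in\mathrm{path}(v)}g_u\rho_u. \tag{4}$$

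Informally, $N(A)$ counts the essentially different ways to place the bins of $A$ in a valid partition. Condition (3) asks that one of them is expected to survive when locations for bin $u$ are sampled at rate $\rho_u$.

After taking logarithms, (4) is a linear program. The rates $\rho\equiv1$ are feasible, and (3) with $A=\mathrm{path}(v)$ gives $\rho_v\ge1/n$, so the minimum is attained. Since $N$ is multiplicative over valleys, $\Lambda$ is the maximum of $1/\epsilon$ and the values $\Lambda_V$ of the program restricted to single valleys $V$.

Our main result is the following. All implied constants are absolute.

**THEOREM 3.1.** *For every $P$ and $\epsilon$:*

*(i) For $0<\delta\le1/2$, there is a one-pass algorithm that uses*
$$(k\log U)^{O(\Delta)}\,\Lambda\,\log(1/\delta)$$
*bits. It outputs an $\epsilon$-approximate partition with probability at least $1-\delta$, and otherwise reports failure.*

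*(ii) Suppose that $U\ge n^2$ and that $\epsilon w_i\ge8k$ for all $i$. If a one-pass algorithm with $S$ bits of memory succeeds with probability at least $2/3$ on every input, then*
$$S+1\ge k^{-O(\Delta)}\Lambda .$$

**REMARK 3.1.** For fixed $k$ the bounds agree up to a factor $\mathrm{polylog}\,U$, uniformly in $P$ and $\epsilon$. Part (ii) allows free random bits and unlimited computation. It holds even for one message between two machines that each hold a part of $X$.

The proof of (ii), given in the Appendix, extracts sampling rates from an arbitrary algorithm. We show that the algorithm can place hidden bins at only a few locations. The conditional entropies of the locations that it chooses then yield a solution of (3).

### 3.1 Range Sampling

We use the following result of Cormode, Korn, Muthukrishnan and Srivastava.

**FACT 3.1 ([5]).** *For $0<\eta\le1$, a subset of $[U]$ can be summarized deterministically in one pass, using $O(\eta^{-1}\log^3U)$ bits, with the following guarantee. For every $s$, the summary gives an interval that contains the rank of $s$ and has length at most $\eta$ times that rank.*

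A *window* is a pair $(j,z)$, where $0\le j\le\log U$ is an integer and $z\in[U]$ is a multiple of $2^j$. It covers the values $x$ with $|x-z|<2^{j+1}$. Each value is covered by at most $L=4(1+\log U)$ windows.

To a nonempty interval $I\subseteq[U]$ we assign the window $W(I)=(j,z)$, where $j=\lfloor\log|I|\rfloor$ and $z$ is the least multiple of $2^j$ in $I$. This window covers $I$, and two intervals with the same window intersect.

Let $\rho$ attain (4). Let $\sigma_v$ be the least power of two that is at least $\min(1,64k^3\rho_v)$, and put
$$\Gamma=(128k^3L)^{\Delta}\Lambda,\qquad \eta=\frac1{32k^2\Gamma}.$$

**Algorithm 1** Range sampling

1. For each hidden bin $v$, select each window with probability $\sigma_v$ by a pairwise independent hash function. Use independent functions for different bins. Let $Z_v$ be the set of values covered by the windows selected for $v$.
2. For every bin $v$, let $R_v=\bigcap_{u\in\mathrm{path}(v)}Z_u$, with $R_v=[U]$ if $v$ is exposed. During the pass, summarize $X\cap R_v$ by Fact 3.1 with accuracy $\eta$. Count ranks from the left if $v\le r$, and from the right otherwise.
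3. After the pass, search for separators such that, for every $v$, the range $(s_{v-1},s_v]$ lies in $R_v$ and the summary for $v$ certifies that it holds $(1\pm\epsilon)w_v$ items. Output them, or report failure if there are none.

**PROOF OF THEOREM 3.1(i).** Any output is correct. Each hash function takes $O(\log U)$ bits, so the memory is $O(k\eta^{-1}\log^3U)$. We show that the algorithm succeeds with probability at least $1/2$. Running $\lceil\log(1/\delta)\rceil$ independent copies then gives the theorem.

*Placements.* For $i\ne r$, let the $e_i$ be independent uniform integers with $|e_i|\le\epsilon w_i/(2k)$. Each value of $e_i$ has probability at most $2k/(\epsilon w_i)$. Give $w_i+e_i$ items to bin $i$ and the remaining items to bin $r$, using items of $X$ as the inner separators. We call the result a *placement*. In every placement, each bin $i$, including $r$, holds $(1\pm\epsilon/2)w_i$ items.

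For hidden $v$, let $I_v$ be the union of the ranges of the bins in the subtree of $v$. It is an interval that holds at most $\frac98kw_v$ items. A placement *survives* if $W(I_v)$ is selected for $v$, for every hidden $v$. In that case the range of each bin $v$ lies in $R_v$.

*Some placement survives.* Let $\Phi$ be the fraction of placements that survive. Take two independent placements, and mark the second by primes. Let $D$ be the set of hidden $v$ with $\sigma_v<1$ and $W(I_v)=W(I'_v)$. By pairwise independence,
$$\frac{\mathrm E\,\Phi^2}{(\mathrm E\,\Phi)^2}=\sum_{D_0}\Pr(D=D_0)\prod_{v\in D_0}\frac1{\sigma_v}, \tag{5}$$
where $D_0$ ranges over sets of hidden bins with $\sigma_v<1$.

Fix $D_0$, let $A=\bigcup_{v\in D_0}\mathrm{path}(v)$, and let $B\subseteq A$ attain $N(A)$. If $D=D_0$, then $I_v$ and $I'_v$ intersect for every $v\in A$. Their right ends are items, so they share an item. The ranks of $s_v$ and $s'_v$ therefore differ by less than $3kw_v$. Once the second placement is fixed, this leaves at most $6kw_v$ values for the rank of $s_v$.

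Consider the leaves of $B$ that lie to the left of $r$, from left to right. For such a leaf $v$ with spacer $u$, the rank of $s_v$ is $\sum_{i\le v}(w_i+e_i)$. This sum involves $e_u$, while the ranks for the earlier leaves do not. Given the conditions for the earlier leaves, the condition for $v$ thus has probability at most $12k^2w_v/(\epsilon w_u)$. The leaves to the right of $r$ are treated from right to left, and they involve other variables $e_i$. By (2), and since $\ell(B)\le\ell(A)\le|D_0|$,
$$\Pr(D=D_0)\le(12k^2)^{|D_0|}/N(A).$$
On the other hand, $\rho\le1$ and (3) give
$$\prod_{v\in D_0}\frac1{\sigma_v}\le(64k^3)^{-|D_0|}\prod_{v\in A}\frac1{\rho_v}\le(64k^3)^{-|D_0|}N(A).$$
So (5) is at most $(1+\frac3{16k})^k<4/3$. By the Cauchy–Schwarz inequality, $\Pr(\Phi>0)\ge3/4$.

*The summaries are accurate enough.* Let $h_v=w_v\prod_{u\in\mathrm{path}(v)}g_u$. This is the size of the rim if $v$ is hidden, and $w_v$ otherwise. No bin between $v$ and the end from which its ranks are counted has size above $h_v$. Let $X_v$ be the $\min(n,2kh_v)$ items nearest to that end. In any placement, the ranks of both ends of bin $v$ within $X\cap R_v$ are at most $|X_v\cap R_v|$. Moreover,
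$$\mathrm E\,|X_v\cap R_v|\le2kw_v\prod_{u\in\mathrm{path}(v)}g_uL\sigma_u\le2k\Gamma\epsilon w_v .$$
By Markov's inequality, with probability at least $3/4$ we have $|X_v\cap R_v|\le8k^2\Gamma\epsilon w_v$ for all $v$. Each of the two ranks is then confined to an interval of length $\epsilon w_v/4$, so every surviving placement passes Step 3. Both events hold with probability at least $1/2$. □

**REMARK 3.2.** Machines that share the hash functions can summarize their own data separately. Adding their rank intervals preserves the guarantee of Fact 3.1. The algorithm therefore also runs in one map-reduce round, with the same bound on the message of each machine.

### 3.2 The Benefit over Deterministic Summaries

Let $\Lambda_0$ be the objective in (4) at $\rho\equiv1$. Thus $\epsilon\Lambda_0$ is the largest ratio between the height of a rim and the height of a bin in its valley, or $1$ if there is no valley.

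**THEOREM 3.2.** *A deterministic one-pass algorithm can find an $\epsilon$-approximate partition with $O(k\Lambda_0\log^3U)$ bits. Under the assumptions on $U$ and $w_i$ in Theorem 3.1(ii), every deterministic one-pass algorithm with $S$ bits has $S+1=\Omega(\Lambda_0)$.*

For example, let $\epsilon=1/4$ and $U=n^2$, and ask for a bin of 100 items between two equal bins. Deterministic algorithms need $\Omega(n)$ bits, while range sampling uses $\mathrm{polylog}\,n$ bits.

## 4. DEPENDENCE ON THE HEIGHTS

We now evaluate $\Lambda$. We first note that the constraints $\rho_v\le1$ do not affect its value.

**LEMMA 4.1.** *Suppose that positive numbers $\tilde\rho_v$ satisfy (3) on a valley. Then that valley has feasible rates $\rho_v\le1$ whose path products are at most those of $\tilde\rho$.*

**PROOF.** Let $\tilde z_v$ be the path products of $\tilde\rho$. Put $z_v=\min(z_{\mathrm{par}(v)},\tilde z_v)$, with $z=1$ at the rim, and let $\rho_v=z_v/z_{\mathrm{par}(v)}\le1$. Then $z_v\le\tilde z_v$, with equality whenever $\rho_v<1$.

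Given a closed set $A$, repeatedly delete leaves with $\rho_v=1$, and call the result $A'$. At every leaf of $A'$ we have $z_v=\tilde z_v$. By (1),
$$\prod_{A}\rho_u=\prod_{A'}\rho_u\ge\prod_{A'}\tilde\rho_u\ge\frac1{N(A')}\ge\frac1{N(A)}.\qquad\square$$

### 4.1 Separated Heights

Define $\alpha(v)$ for hidden bins as follows. It is $0$ if $v$ has no child, and it equals the value of the child if $v$ has one. If $v$ has two children, with values $\alpha'\ge\alpha''$, then
$$\alpha(v)=\max\Big(\alpha',\ \frac{\alpha'+\alpha''+1}{2}\Big).$$
Let $\alpha(P)$ be the largest value at the root of a valley. Note that $\alpha(P)\le\Delta$.

**THEOREM 4.1.** *If $P$ has no hidden bin, then $\Lambda=1/\epsilon$. Otherwise*
$$\Lambda\le\epsilon^{-2-\alpha(P)},$$
*with equality if $g_v\ge1/\epsilon$ for every hidden $v$.*

**PROOF.** The first statement is immediate. For the second, consider one valley, with value $\alpha$ at its root. Substitute $g_v\rho_v=\epsilon^{-\lambda_v}$, and write $\lambda(A)=\sum_{v\in A}\lambda_v$.

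For the upper bound, give weight $\lambda_v=1$ to the root and weight $0$ to an only child. Of two siblings with values $\alpha'\ge\alpha''$, give weight $\max(0,(1+\alpha''-\alpha')/2)$ to the first, and let their weights add up to $1$. By induction, the heaviest path has weight $1+\alpha$. A nonempty closed set $A$ has $\ell(A)-1$ forks, so $\lambda(A)\ge\ell(A)$. Taking $B=A$ in the definition of $N(A)$ gives (3). Lemma 4.1 now gives $\Lambda_V\le\epsilon^{-2-\alpha}$.

Suppose that all $g_v\ge1/\epsilon$. Adding one bin to a closed set adds at most one leaf, so $N(A)$ is attained at $B=A$. Condition (3) becomes $\lambda(A)\ge\ell(A)$.

Send a unit flow from the root to the leaves. At a bin with two children, split the flow equally if $\alpha'-\alpha''<1$, and otherwise send all of it to the child of larger value. Let $f_v$ be the flow through $v$. By induction,
$$\alpha=\tfrac12\sum_{v\text{ splits the flow}}f_v . \tag{6}$$
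For $0\le t<1$, the set $A_t=\{v:f_v>t\}$ is closed and nonempty. Its forks are the splitting bins with $f_v/2>t$. Every feasible $\lambda$ therefore satisfies
$$\sum_vf_v\lambda_v=\int_0^1\lambda(A_t)\,dt\ge\int_0^1\ell(A_t)\,dt=1+\alpha .$$
The left side is an average of path weights, so some path has weight at least $1+\alpha$. □

### 4.2 The Worst Case

**COROLLARY 4.1.** *For $k\ge3$, let $m=\lfloor(k-1)/2\rfloor$, $d=\lfloor\log m\rfloor$ and*
$$\kappa_k=\frac12\Big(d+3+\frac m{2^d}\Big)=\frac12\log k+O(1).$$
*Then $\max_P\Lambda(P,\epsilon)=\epsilon^{-\kappa_k}$. Hence, for fixed $k$, $\epsilon^{-\kappa_k}\,\mathrm{polylog}\,U$ bits suffice for every $P$. As $\epsilon\to0$, $\Omega(\epsilon^{-\kappa_k})$ bits are necessary for some $P$, even with $U$ polynomial in $1/\epsilon$.*

**PROOF.** A valley has at most $k-2$ bins, and so at most $m-1$ forks. Splitting bins that carry the same flow are incomparable in the tree, so at most $2^i$ of them carry flow $2^{-i}$. By (6),
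$$2\alpha\le d+(m-2^d)/2^d,$$
which is the inequality $2+\alpha\le\kappa_k$.

Since $\alpha(v)\ge(\alpha'+\alpha''+1)/2$ at every fork, equality holds for a full binary tree with $m$ leaves on at most two consecutive levels. If $k$ is even, attach one more child to a leaf. List the $k-2$ nodes in symmetric order between two equal end bins. Make each node $\lceil1/\epsilon\rceil$ times lower than its parent, and the root that many times lower than the end bins. Give the lowest bins size $8k\lceil1/\epsilon\rceil$, and take $U=n^2$. Theorems 4.1 and 3.1 complete the proof. □

**REMARK 4.1.** Since $\kappa_k$ is unbounded, no one-pass algorithm uses $\mathrm{poly}(k,1/\epsilon,\log U)$ bits for all heights. The extremal heights have $\Delta=O(\log k)$. Thus for $\epsilon\le k^{-C}$, with $C$ a large constant, they require $k^{\Omega(\log(1/\epsilon))}$ bits.

### 4.3 Comparison of the Space Complexity

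Table 1 compares the methods. Its second column gives the sample size of [18], whose method does not need to scan all the data. Its last two columns are tight.

**Table 1: Storage for fixed $k$, with logarithmic factors omitted.**

| Heights proportional to | Record sampling | Deterministic | Randomized |
|---|---|---|---|
| $(1,\ldots,1)$ | $\epsilon^{-2}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| $(\pi,1,1)$ | $\pi^{-1}\epsilon^{-2}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| $(1,\pi,1)$, $\pi\le\epsilon$ | $\pi^{-1}\epsilon^{-2}$ | $\pi^{-1}\epsilon^{-1}$ | $\epsilon^{-2}$ |
| $(1,\pi,\sqrt\pi,\pi,1)$, $\pi\le\epsilon^2$ | $\pi^{-1}\epsilon^{-2}$ | $\pi^{-1}\epsilon^{-1}$ | $\epsilon^{-5/2}$ |
| Tree of Corollary 4.1, all $g_v\ge1/\epsilon$ | $\pi^{-1}\epsilon^{-2}$ | $\pi^{-1}\epsilon^{-1}$ | $\epsilon^{-\kappa_k}$ |

The second and third rows show that the order of the bins matters. A system that is free to order its bins should make the heights unimodal.

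## 5. CONCLUSION

For every fixed number of bins and every vector of heights, we determined the randomized and the deterministic one-pass complexity of range partitioning, up to polylogarithmic factors. The randomized complexity depends on how the small bins are nested, and it stays bounded as the minimum height tends to zero.

When $k$ grows, our randomized bounds differ by a factor $(k\log U)^{O(\Delta)}$, and we do not know how much of this factor is necessary. The algorithm hashes integer values, so the comparison-based complexity also remains open.

## APPENDIX

In each lower bound, Alice supplies the first part of the stream and Bob supplies the rest. There are at most $2^S$ memory states between the two parts. Reflecting the universe reverses the order of the bins, and we do so when convenient.

### Proof of Theorem 3.1(ii)

**The bound $\Omega(1/\epsilon)$.** By reflection, assume that $p_1\le1/2$. Let $\beta=2\lceil\epsilon w_1\rceil+2$ and $J=\lfloor w_1/(2\beta)\rfloor$. Alice has $J$ bits. Her $j$-th bit decides which block of the $j$-th pair of adjacent blocks of $\beta$ values she fills.

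Bob has an index $j$. He adds items at the two ends of the universe so that the total is $n$ and item number $\beta/2$ of the $j$-th filled block has rank $w_1$. A correct $s_1$ then lies in that block and reveals the bit. Recovering any chosen one of $J$ bits with probability $2/3$ needs a message of $\Omega(J)$ bits [15]. Hence $S+1=\Omega(1/\epsilon)$.

It remains to prove that $\Lambda_V\le k^{O(\Delta)}(S+1)$ for each valley $V$. Below, $K$ denotes a quantity of the form $k^{O(1)}$, which may change from line to line. We may assume that $\epsilon\le10^{-6}k^{-2}$, because otherwise Theorem 4.1 gives $\Lambda\le K^\Delta$.

By reflection, let $V=\{a+1,\ldots,b-1\}$ have rim $a$. Put
$$H=w_a,\qquad H'=\lfloor H/2\rfloor,\qquad z=\sum_{i\le a}w_i,\qquad T=H+\sum_{v\in V}w_v,\qquad \tau_u=w_u/8 .$$
Then $w_i\le H$ for $i<b$, $w_b\ge H$, and $T\le kH$.

**Step 1: the input distribution.** Let $m_0=\lceil4000\epsilon k^2H\rceil$ and $M=\lfloor H/(4m_0)\rfloor$. Then $m_0\le H/100$ and $M\ge1/(K\epsilon)$.

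The universe consists of $n$ padding values, then $M$ *copies*, then $n$ more padding values. A copy consists of $T$ *slots* followed by $m_0$ filler values. A slot has one value for each $v\in V$ and one value for Bob. In all there are at most $3n+n/\epsilon\le n^2$ values.

Alice draws independent uniform symbols $x_{c,v,j}\in\{0,\ldots,23\}$, for each copy $c$, each $v\in V$ and $0\le j\le\lceil T/\tau_v\rceil$. Let $f_{c,v}$ be the piecewise linear function with
$$f_{c,v}(j\tau_v)=8\epsilon w_v(24j+x_{c,v,j}).$$
Its slope lies in $(0,3008\epsilon]$. Alice inserts the value for $v$ in slot $t$ of copy $c$ whenever $\lfloor f_{c,v}(t)\rfloor>\lfloor f_{c,v}(t-1)\rfloor$. This puts at most $k(3008\epsilon T+1)\le m_0$ items in each copy. She adds filler items to make the number exactly $m_0$. In total she inserts at most $H/4$ items.

Bob draws a uniform copy $c$. For $u\in V\cup\{a\}$ and $j\ge1$, he draws independent variables $\xi_{u,j}$ uniform on $[0,1/(100k^2)]$. Let
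$$\varphi(t)=t-\sum_{u,j}\xi_{u,j}\,\big|[0,t]\cap[(j-1)\tau_u,j\tau_u]\big| ,$$
where $|\cdot|$ denotes length. The slope of $\varphi$ lies in $[1-\frac1{100k},1]$. Bob inserts his value in slot $t$ of copy $c$ whenever $\lfloor\varphi(t)\rfloor>\lfloor\varphi(t-1)\rfloor$.

He then pads so that exactly $z-H'$ items precede copy $c$ and the total is $n$. The two padding amounts do not depend on $x$. They are nonnegative, because $z-H'\ge H/4$ and $n-(z-H')-T\ge H'\ge H/4$.

**Step 2: what a correct output satisfies.** Put
$$G(t)=\varphi(t)+\sum_{v\in V}\big(f_{c,v}(t)-f_{c,v}(0)\big).$$
Any value in slot $t$ of copy $c$ has rank within $2k$ of $z-H'+G(t)$.

Suppose that the output is correct. For $i<b$, the rank of $s_i$ is within $\epsilon kH$ of $w_1+\cdots+w_i$. The slots of copy $c$ hold at least $T-H/100-1$ items. It follows that $s_a,\ldots,s_{b-1}$ lie in these slots, say in slots $t_a\le\cdots\le t_{b-1}$. Since $\epsilon w_i\ge8k$, we have $|G(t_a)-H'|\le2\epsilon kH$ and
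$$|G(t_v)-G(t_{v-1})-w_v|\le\tfrac32\epsilon w_v\qquad(v\in V). \tag{7}$$
The slope of $G$ is at least $0.99$, so $t_a\le H$ and $t_v-t_{v-1}\le2w_v$. The slope of $G-\varphi$ lies in $[0,3008k\epsilon]$. With $\theta=10^4k\epsilon\le0.01$, we obtain
$$|\varphi(t_a)-H'|\le\theta H,\qquad|\varphi(t_v)-\varphi(t_{v-1})-w_v|\le\theta w_v\quad(v\in V). \tag{8}$$
These last conditions do not involve $x$.

**Step 3: the algorithm can use few locations.** Fix the random bits of the algorithm so that it succeeds with probability at least $2/3$ on this distribution. For at least half of the vectors $x$, it succeeds with probability at least $1/3$ over $(c,\xi)$. Among these vectors there is a set $\mathcal X$, of density at least $2^{-S-1}$, whose members all lead to the same memory state. For $x\in\mathcal X$, the output depends only on $(c,\xi)$.

Let $x$ be uniform on $\mathcal X$. Following [8, 3], choose a set $F$ of coordinates and an assignment $x^*_F$ that maximize
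$$\Pr(x_F=x_F^*)\,\big(24\cdot2^{-1/(4k)}\big)^{|F|}.$$
The empty set has value $1$, and $\Pr(x_F=x^*_F)\le2^{S+1}24^{-|F|}$. Therefore
$$|F|\le4k(S+1).$$
Condition on $x_F=x_F^*$. By maximality, any assignment to a set $I$ of at most $4k$ coordinates outside $F$ now has probability at most $2\cdot24^{-|I|}$.

When the slots $t_v$ are defined, let $Y_v$ be the integer nearest to $t_v/\tau_v$, with ties rounded down. Call $(c,\xi)$ *anchored* if three conditions hold:

- the separators $s_a,\ldots,s_{b-1}$ lie in slots of copy $c$;
- the inequalities (8) hold;
- $(c,v,Y_v)\in F$ for every $v\in V$.

If one of the first two conditions fails, the output is wrong for every $x\in\mathcal X$. Suppose that they hold but $(c,v,Y_v)\notin F$ for some $v$. The difference $G(t_v)-G(t_{v-1})$ is an affine function of at most $4k$ coordinates of $x$. The coordinate $x_{c,v,Y_v}$ has coefficient at least $4\epsilon w_v$ in $f_{c,v}(t_v)$. It does not affect $f_{c,v}(t_{v-1})$, since (8) gives $t_v-t_{v-1}>2\tau_v$.

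Thus, for each assignment to the other coordinates, at most one of its 24 values satisfies (7). The output is then correct with probability at most $2/24$ over $x$. Every $x\in\mathcal X$ has success probability at least $1/3$, so
$$\Pr\big((c,\xi)\text{ is anchored}\big)\ge\tfrac13-\tfrac1{12}=\tfrac14 .$$

At least $M/8$ copies $c$ are therefore anchored with probability at least $1/8$ over $\xi$. Among them, fix the copy whose part $F_c$ of $F$ is smallest. Then
$$|F_c|\le8|F|/M\le K\epsilon(S+1). \tag{9}$$
From now on only $\xi$ is random.

**Step 4: no tuple of locations is likely.**

**LEMMA A.1.** *Let $A\subseteq V$ be closed and nonempty, with leaves $v_1<\cdots<v_m$. For all integers $y_1,\ldots,y_m$,*
$$\Pr\big(\text{anchored, and }Y_{v_j}=y_j\text{ for all }j\big)\le K^m\,N(A)\Big/\prod_{u\in A}g_u .$$

**PROOF.** Assume that the event is nonempty. Let $u_1,\ldots,u_m$ be the spacers, and put $d_0=0$ and $d_j=y_j\tau_{v_j}$. On the event, $|t_{v_j}-d_j|\le w_{v_j}/16$. We bound the density of the vector $(\varphi(d_1),\ldots,\varphi(d_m))$, and then the volume of a set in which it must lie.

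*Density.* By (8), on the event we have $t_{v_1}\ge0.48H$, and $t_{v_j}-t_{v_{j-1}}\ge0.99w_{u_j}$ for $j\ge2$. A spacer is at least as high as the leaves next to it. Hence the fixed points $d_j$ satisfy $d_j-d_{j-1}\ge2\tau_{u_j}$ for every $j$.

Each interval $[d_{j-1},d_j]$ thus contains a whole cell $[(i-1)\tau_{u_j},i\tau_{u_j}]$. Condition on all variables $\xi$ except those of these $m$ cells. The increments $\varphi(d_j)-\varphi(d_{j-1})$ are then independent and uniform on intervals of length $\tau_{u_j}/(100k^2)$. So the vector has density at most $\prod_jK/w_{u_j}$.

*Volume.* Regard (8) as a system of linear inequalities in the numbers $\varphi(t_a),\ldots,\varphi(t_{b-1})$. Let $Q\subset\mathbb R^m$ be the projection of its solution set onto the coordinates $v_1,\ldots,v_m$. This is a fixed compact convex set. Since $\varphi$ is 1-Lipschitz, on the event our vector lies in $Q+C$, where $C$ is the centred box with side lengths $w_{v_j}$.

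Adding an axis-parallel segment to a convex set increases its volume by the length of the segment times the volume of the projection along it. Iterating gives
$$\mathrm{vol}(Q+C)=\sum_{I}\mathrm{vol}(Q_I)\prod_{v_j\notin I}w_{v_j}. \tag{10}$$
Here $I$ ranges over subsets of the leaves, $Q_I$ is the projection onto the coordinates in $I$, and $\mathrm{vol}(Q_\emptyset)=1$.

Let $B=\bigcup_{v\in I}\mathrm{path}(v)$, a closed subset of $A$ with leaf set $I$. By (8), the first coordinate of $Q_I$ lies in an interval of length at most $2k\theta H$. Each difference of successive coordinates lies in an interval of length at most $2k\theta w_u$, where $u$ is the corresponding spacer in $B$. Using (2) for $B$,
$$\mathrm{vol}(Q_I)\le(K\epsilon)^{|I|}\prod_{u\in B}g_u\prod_{v\in I}w_v\le K^{|I|}N(A)\prod_{v\in I}w_v .$$
So (10) is at most $K^mN(A)\prod_jw_{v_j}$. Multiplying by the density bound and using (2) for $A$ proves the lemma. □

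**Step 5: from entropies to rates.** Condition on being anchored, an event of probability at least $1/8$. Write $\mathrm{Ent}$ for Shannon entropy under this conditioning, and let
$$\mu_v=\mathrm{Ent}\big(Y_v\mid Y_u,\ u\in\mathrm{path}(v)\setminus\{v\}\big).$$
Let $A\subseteq V$ be closed and nonempty. Apply the chain rule with parents before children, and recall that further conditioning cannot increase entropy. Together with Lemma A.1, this gives
$$\sum_{u\in A}\mu_u\ \ge\ \mathrm{Ent}(Y_u,\ u\in A)\ \ge\ \log\frac{\prod_{u\in A}g_u}{K_0^{|A|}N(A)}$$
for some $K_0=k^{O(1)}$. Hence the numbers $\tilde\rho_v=K_02^{\mu_v}/g_v$ satisfy (3).

It remains to bound their cost. The variable $Y_v$ takes at most $|F_c|$ values. If $u$ is an ancestor of $v$, then no bin between them is higher than $u$, so (8) gives $|t_u-t_v|\le2kw_u$. Thus $Y_v$ leaves only $O(k)$ possibilities for $Y_u$. By the chain rule,
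$$\sum_{u\in\mathrm{path}(v)}\mu_u=\mathrm{Ent}\big(Y_u,\ u\in\mathrm{path}(v)\big)\le\log|F_c|+\Delta\log K .$$
With (9), this gives
$$\prod_{u\in\mathrm{path}(v)}g_u\tilde\rho_u\le K^\Delta\epsilon(S+1)\qquad(v\in V).$$
By Lemma 4.1, $\Lambda_V\le K^\Delta(S+1)$. □

### Proof of Theorem 3.2

For the upper bound, summarize $X$ from each end by Fact 3.1, with $\eta=1/(8k\Lambda_0)$. Then carry out Step 3 of Algorithm 1 with every $R_v=[U]$. In the exact partition, the ends of bin $v$ have ranks at most $kh_v\le k\epsilon\Lambda_0w_v$ from the relevant end. Each of these ranks is confined to an interval of length $\epsilon w_v/8$, so this partition is certified.

For the lower bound, we have already shown that $S+1=\Omega(1/\epsilon)$. Fix a hidden bin $v$ whose rim has size $H$. Let $\beta=\lfloor2\epsilon w_v\rfloor+1$ and $J=\lfloor H/(2\beta)\rfloor$.

The universe has $J$ cells, each with $2n$ sites. A site consists of $\beta$ values for Alice followed by one value for Bob. This takes at most $2nH\le n^2$ values. Alice fills one site in each cell, so she inserts at most $H/2$ items.

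Suppose that $S<J$. Then more than $n^J$ of her inputs lead to the same state. In some cell, more than $n$ different sites therefore occur among these inputs. Call these sites *possible*. Bob inserts his value at $n-J\beta$ possible sites. The algorithm gives the same output for all these inputs of Alice, and this output must be correct for each of them.

The two exposed bins around the valley each hold more than $H/2$ items. So Bob has items on both sides of bin $v$, and the range of bin $v$ lies inside the chosen cell. This range misses the site of any item of Bob to its left. It also holds at least $(1-\epsilon)w_v-\beta\ge2$ items of Bob, so it contains a whole possible site.

Two of Alice's inputs thus give counts for bin $v$ that differ by $\beta>2\epsilon w_v$, a contradiction. Hence $S+1\ge J+1\ge H/(6\epsilon w_v)$. Maximizing over $v$ completes the proof. □
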